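# Covariance Regression with an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-based covariance regression expresses a $d\times d$ covariance matrix as a polynomial in an adjacency matrix plus a remainder, and it treats the network as known. This paper shows that the network can be estimated together with the coefficients. The edges are independent with arbitrary unknown probabilities bounded away from $0$ and $1$, so the network may be any fixed graph after a small random perturbation. The polynomial need not be monotone, and the remainder may have rank $o(d)$ and any size. Under a non-degeneracy condition, one semidefinite program recovers all but a vanishing fraction of the network, up to complementation, once the sample size satisfies $n/d\to\infty$. This order is optimal, and least squares then estimates the coefficients consistently. For centered Erdős–Rényi networks we also determine the optimal exponent of the misclassification rate and the sharp threshold $n=16\,d\log d/\mathcal I$ for exact recovery, where $\mathcal I$ is an explicit functional of the polynomial. Both are attained in polynomial time without knowledge of the coefficients.

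## 1. Introduction

Covariance regression explains a large covariance matrix by a few structured predictors (Anderson, 1973; Zou et al., 2017; Gao et al., 2024). Lan et al. (2018) took the predictors to be powers of an adjacency matrix $A$, so that the coefficients measure the effects of paths of different lengths. Bak and Park (2025) added a remainder for what the network does not explain. After scaling, their model reads
$$\Sigma=f(A/\sqrt d)+\Sigma_R,\qquad f(x)=\alpha_0+\alpha_1x+\dots+\alpha_sx^s. \tag{1}$$

All of these methods need the predictors as input. In gene co-expression analysis, however, the network is itself the object of interest. Bak and Park (2025, Section 6) therefore pose the problem of estimating the network and its effect sizes simultaneously.

The problem is delicate for dense networks. Direct and indirect paths contribute comparable amounts to an entry of $\Sigma$, so thresholding does not separate them. If $f$ is not monotone, an eigenvalue of $\Sigma$ has several preimages, which leaves exponentially many candidates even when $f$ is known. Sampling error also mixes the eigenvectors that belong to different preimages.

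The closest earlier work treats the case $\Sigma_R=0$, under the name of topology inference from stationary graph signals. Segarra et al. (2017) and Navarro et al. (2022) search by convex programming for a sparse matrix that commutes with the covariance. Their guarantees assume rank and incoherence conditions involving the unknown graph. Buciulea et al. (2024) add the Gaussian likelihood and prove convergence of their algorithm to a stationary point. These works do not determine how many observations the problem requires. In the related problem of extensive-rank matrix denoising, exploiting discrete entries is thought to be computationally hard (Barbier et al., 2024).

We prove three results.

- Theorem 1 solves the simultaneous problem, under a non-degeneracy condition, for **arbitrary** edge probabilities in $[\kappa,1-\kappa]$. No block, low-rank or exchangeable structure is assumed.
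- Theorem 2 gives a polynomial-time refinement for Erdős–Rényi networks, with an explicit error exponent.
- Theorem 3 shows that no estimator has a better exponent, even if it knows $f$.

Theorem 1 rests on a rigidity property. Suppose a matrix depends continuously on the graph, has entries in $[0,1]$, and nearly commutes with the covariance. We show that it must be a multiple of $A$ plus a deterministic matrix of essentially low rank.

Several ingredients are borrowed. The commutation constraint comes from the papers above, and the linear objective resembles anchored relaxations in phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018). Lemma 3 uses subordination (Biane, 1997) and a two-resolvent identity of the type used by Cipolloni et al. (2021). Its conclusion is close in spirit to Hayes et al. (2021). Lemma 4 applies the method of Chatterjee (2008) to a phenomenon known for Wigner matrices (Pizzo et al., 2012). Lemma 7 is a form of adaptive column sampling (Deshpande et al., 2006). Refining a consistent estimator is a familiar strategy in community detection (Gao et al., 2017).

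Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains all proofs.

## 2. Linear covariance model with an unknown network

### 2.1 Model and estimator

Let $A$ be the adjacency matrix of a random simple graph on $d$ vertices, and put $X=A/\sqrt d$ and $W=X-\mathbb EX$. The polynomial $f$ is fixed and nonconstant, and $d\to\infty$. Given $(A,\Sigma_R)$, the observations $Y_1,\dots,Y_n$ are independent $N(0,\Sigma)$ vectors, and $S=n^{-1}\sum_iY_iY_i^\top$. We suppose that (1) is positive definite with probability tending to one, and set $\Sigma=I$ otherwise.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. Further, $\langle B,C\rangle=\operatorname{tr}(B^\top C)$, $[B,C]=BC-CB$, and $J$ is the matrix of ones.

Replacing $A$ by its complement $A^c=J-I-A$ and $f(x)$ by $f(-x-d^{-1/2})$ changes (1) by a matrix of rank at most $s$, which the remainder absorbs. Let $D(A,B)$ be the number of pairs on which two graphs differ. The natural loss is then
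$$\operatorname{err}(B)=\min\{D(B,A),D(B,A^c)\}\Big/\binom d2 .$$

Let $\mathcal Z$ be the set of symmetric matrices with zero diagonal and entries in $[0,d^{-1/2}]$. With $G=(I+S^2)^{-1}$ and a tolerance $\zeta>0$, define
$$\hat Z\in\operatorname{argmin}\big\{\langle Z,G\rangle:\ Z\in\mathcal Z,\ \|[Z,G]\|_*\le\zeta d\big\}. \tag{2}$$
The estimated network is $\hat A_{jk}=1\{\sqrt d\,\hat Z_{jk}>1/2\}$. It uses neither $s$ nor the edge probabilities. With $\hat X=\hat A/\sqrt d$, the effect sizes are estimated by
$$\hat\alpha=\operatorname*{argmin}_{a\in\mathbb R^{s+1}}\Big\|G^{1/2}\Big(S-\sum_{j=0}^sa_j\hat X^j\Big)(I+\hat X^2)^{-s}\Big\|_F^2. \tag{3}$$

### 2.2 Implementation scheme

Problem (2) is a semidefinite program, and it is enough to minimize its objective to within $o(d)$.

We next describe a refinement for the model $\Sigma=f(W)$, in which every edge has the same known probability $p$. Let $\varsigma^2=p(1-p)$, and let $\mu$ be the semicircle law on $[-2\varsigma,2\varsigma]$. For a polynomial $h$, put
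$$h[x,y]=\frac{h(x)-h(y)}{x-y},\quad \mathcal I(h)=\iint\frac{h[x,y]^2}{h(x)h(y)}\,d\mu(x)\,d\mu(y),\quad \psi^h(x,y)=\frac{h[x,y]}{\mathcal I(h)h(x)h(y)}. \tag{4}$$
For a kernel $k$ and a symmetric matrix $V$ with eigenpairs $(\lambda_a,v_a)$, write
$$k_V(B)=\sum_{a,b}k(\lambda_a,\lambda_b)\,v_av_a^\top Bv_bv_b^\top .$$
Take $\zeta=\min(n/d,\log d)^{-1/4}$ and define the convex set
$$\mathcal K=\{V\in\mathcal Z-\mathbb EX:\ \|V\|\le2\varsigma+\zeta,\ \|[V,S]\|\le\zeta\}.$$

Start with whichever of $\hat A$ and $\hat A^c$ has edge density closer to $p$. Update the current graph $B$ by the following steps, $\lceil\log_2d\rceil$ times.

1. *Projection.* Find $V\in\mathcal K$ minimizing $\|V+\mathbb EX-B/\sqrt d\|_1$ to within $2/\sqrt d$.
2. *Regression.* Let $h$ minimize $\|S-h(V)\|_F$ over polynomials of degree at most $s$. Stop if $h$ is constant or is not positive on $[-2\varsigma-\zeta,2\varsigma+\zeta]$.
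3. *Scoring.* Compute $V^+=V+\psi^h_V(S-h(V))$.
4. *Rounding.* Set $B_{jk}=1\{\sqrt d\,V^+_{jk}+p>1/2\}$ for $j\ne k$.

Call the output $\tilde A$. Every step takes polynomial time.

## 3. Theoretical results

### 3.1 Assumptions

Put $g=1/(1+f^2)$ and $\theta_d=-d^{-1}\mathbb E\operatorname{tr}\{Xg(X)\}$.

**Assumption 1.** The variables $A_e$, indexed by the pairs $e$, are independent with means $p_e\in[\kappa,1-\kappa]$ for a fixed $\kappa>0$.

**Assumption 2.** There is a sequence $\delta_d\to0$ with $\delta_d^2\ge\max(d/n,1/d)$ such that, with probability tending to one, $\Sigma_R=R_1+R_2$, where $\operatorname{rank}R_1\le\delta_d^2d$ and $\|R_2\|_F^2\le\delta_d^2d$.

**Assumption 3.** $\liminf|\theta_d|>0$.

**Assumption 4.** Assumption 1 holds with $p_e=p$ fixed, $\Sigma=f(W)$, and $f>0$ on $[-2\varsigma,2\varsigma]$.

**Remark 1.** Assumption 1 covers any deterministic graph in which each pair is flipped independently with probability $\kappa$. It also covers the Type 1 and Type 3 designs of Bak and Park (2025). Assumption 2 allows their remainder, a sparse combination of low-rank basis matrices, whenever its total rank is $o(d)$. Its size is unrestricted, and it may depend on $A$.

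Assumption 3 says that the objective of (2) is correlated with the network.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If the expected spectral distribution of $X$ converges, then Assumption 3 holds for Lebesgue-almost every $\alpha\in\mathbb R^{s+1}$.*

*(ii) Suppose $\|\mathbb EA\|_*=o(d^{3/2})$, as in block models with a bounded number of blocks. If all $\alpha_j\ge0$, $\alpha_0>0$, and $\alpha_j>0$ for some odd $j$, then $\liminf\theta_d>0$.*

### 3.2 Results

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\zeta\to0$, and $\zeta/\delta_d\to\infty$. Let $(A^\circ,\alpha_j^\circ)$ equal $(A,\alpha_j)$ if $\theta_d>0$, and $(A^c,(-1)^j\alpha_j)$ otherwise. Then, in probability,*
$$D(\hat A,A^\circ)\Big/\binom d2\to0\qquad\text{and}\qquad\hat\alpha-\alpha^\circ\to0 .$$

For the next two results, put $\Gamma=n\,\mathcal I(f)/(8d)$ and fix $\epsilon\in(0,1)$.

**Theorem 2.** *Suppose Assumptions 3 and 4 hold and $n/d\to\infty$. Then*
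$$\mathbb P\{\operatorname{err}(\tilde A)\le e^{-(1-\epsilon)\Gamma}\}\to1 .$$

**Theorem 3.** *Suppose Assumption 4 holds, $n/d\to\infty$, and $(1+\epsilon)\Gamma\le2\log d$. Then every estimator $B$, even one that knows $f$, satisfies*
$$\mathbb P\{\operatorname{err}(B)\le e^{-(1+\epsilon)\Gamma}\}\to0 .$$

**Remark 2.** The threshold for exact recovery is therefore
$$n^*=16\,d\log d/\mathcal I(f).$$
If $n\ge(1+\epsilon)n^*$, then $\operatorname{err}(\tilde A)=0$ with probability tending to one. If $n\le(1-\epsilon)n^*$, every estimator fails with probability tending to one. Neither ignorance of $f$ nor the restriction to polynomial time has a first-order cost.

**Remark 3.** The condition $n/d\to\infty$ in Theorem 1 cannot be dropped. An estimator consistent with $O(d)$ observations would contradict Theorem 3 when $\Gamma\to\infty$ slowly enough.

## 4. Discussion

The network in a covariance regression can be learned at an optimal sample size, and a little independent randomness in the edges replaces all structural assumptions on the graph.

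Several questions remain. Theorem 1 gives no rate, and we have not studied the estimators numerically. The sharp results concern only the centered Erdős–Rényi model. Networks of vanishing density are not covered. Finally, Assumption 3 fails when $f$ is even and the spectrum is symmetric, and we do not know whether an efficient estimator exists in that case.

## Appendix A. Proofs

For a pair $e=\{j,k\}$, let $E_e$ have ones at $(j,k)$ and $(k,j)$ and zeros elsewhere. We use two standard bounds (Vershynin, 2018). A symmetric matrix with independent centered entries bounded by $d^{-1/2}$ has norm at most $C$ outside an event of probability $e^{-d}$. Also, $S=\Sigma^{1/2}S_0\Sigma^{1/2}$ with $\|S_0-I\|=O_P(\sqrt{d/n})$.

### A.1 Large deviation

Let $F$ be a real function of independent variables, and let $\operatorname{osc}_eF$ be its oscillation when only variable $e$ varies. If $\sum_e(\operatorname{osc}_eF)^2\le v$ at every point, then (Boucheron et al., 2013, Theorem 6.7)
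$$\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(2v)}. \tag{5}$$

**Lemma 1.** *Let $V,V'$ be symmetric with zero diagonal. Suppose the pairs $(V_e,V'_e)$ are independent and each entry ranges over an interval of length $d^{-1/2}$. For fixed $H,B$, put $h=\min(\|H\|_F\|B\|,\|H\|\|B\|_F)$. Then $F=\langle H,e^{iaV}Be^{ibV'}\rangle$ satisfies*
$$\sum_e(\operatorname{osc}_eF)^2\le C(1+|a|+|b|)^6h^2/d .$$
*If each of $u,w$ is constant or in $C_c^\infty$, then $F=\langle H,u(V)Bw(V')\rangle$ satisfies $\sum_e(\operatorname{osc}_eF)^2\le Ch^2/d$ and $\mathbb P(|F-\mathbb EF|>x)\le4e^{-cdx^2/h^2}$.*

*Proof.* Expand $F$ in $(V_e,V_e')$ to second order, with a third-order remainder. By Duhamel's formula, a derivative of order $l$ is an integral, of total mass at most $(|a|+|b|)^l$, of terms $\operatorname{tr}(C_1E_e\cdots C_lE_e)$. The $C_i$ are products of unitary matrices, $H^\top$ and $B$, with the last two occurring once in total. After a cyclic shift, $\|C_1\|_F\prod_{i>1}\|C_i\|\le h$. For $l\le2$, the $C_i$ do not depend on $e$.

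For $l=1$, the squares of these terms sum over $e$ to at most $2h^2$. For $l=2$, a term is at most $\sqrt2\|C_2\|$ times the Frobenius norm of the $2\times2$ principal submatrix of $C_1$ on $e$, so the sum is at most $2dh^2$. For $l=3$, each term is at most $\sqrt2h$, so the sum is at most $d^2h^2$. Multiply by $d^{-l}$ and apply Minkowski's inequality. The second claim follows by Fourier inversion and (5). ∎

### A.2 Proof of Theorem 1

#### A limiting space

Fix a free ultrafilter on the dimensions. In this subsection, limits are taken along it. This suffices, because a bounded sequence that tends to zero along every free ultrafilter tends to zero.

Write $\tau=d^{-1}\operatorname{tr}$, $|B|_F=\|B\|_F/\sqrt d$ and $|B|_*=\|B\|_*/d$. Let $\mathcal H$ consist of the sequences of random $d\times d$ matrices with $\mathbb E|B|_F^2$ bounded, modulo null sequences, with inner product $(B,C)=\lim\mathbb E\tau(B^\top C)$. As an ultraproduct of Hilbert spaces, it is complete. We use three closed subspaces.

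- $\mathcal R$ is the closure of the *bounded* sequences, those with $\|B\|$ at most a constant. By duality, $\mathcal R^\perp=\{L:\lim\mathbb E|L|_*=0\}$. Both spaces are preserved by transposition, by expectation, and by multiplication by bounded sequences.
- $\mathcal C$ is the closure of the *continuous* sequences. These are functions $B(A)$ with $|B|_F$ uniformly bounded that are uniformly continuous from the normalized Hamming distance to $|\cdot|_F$, with a modulus independent of $d$.
- $\mathcal F\subset\mathcal C\cap\mathcal R$ is the closure of $\{u(X):u\in C_c^\infty\}$. It is isometric to $L^2(\mu)$, where $\mu$ now denotes the limit of the expected spectral distribution of $X$. These distributions are tight because $\tau(X^2)\le1$.

Let $\operatorname{clip}_K$ truncate the eigenvalues of a symmetric matrix to $[-K,K]$. It does not increase Frobenius distances or Frobenius norms of commutators. For symmetric $B\in\mathcal R$, we have $\operatorname{clip}_KB\to B$ as $K\to\infty$.

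A bounded, uniformly continuous function is uniformly close to a Lipschitz one. Hence (5) gives the following fact.

**(H)** A bounded scalar function of $\binom d2$ independent variables, with a Hamming modulus independent of $d$, deviates from its mean by more than $\delta$ with probability at most $2e^{-c(\delta)d^2}$.

#### Technical lemmas

**Lemma 2.** *If $B\in\mathcal C$, then $B-\mathbb EB\in\mathcal R$.*

*Proof.* We may take $B$ continuous. The matrices $L$ with $|L|_F=1$ and rank at most $\rho d$ have a $\delta$-net of size $(9/\delta)^{(2d+1)\rho d}$ (Candès and Plan, 2011, Lemma 3.1). Apply (H) to $\tau(L^\top B)$ on this net, with $\rho=\rho(\delta)$ small. With probability tending to one, the part of $B-\mathbb EB$ carried by its top $\rho d$ singular values has $|\cdot|_F$-norm at most $C\delta$. The rest has spectral norm at most $C/\sqrt\rho$. ∎

**Lemma 3.** *The measure $\mu$ has no atoms. If $B\in\mathcal C\cap\mathcal R$ is symmetric and $[B,g(X)]=0$ in $\mathcal H$, then $B\in\mathcal F$.*

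*Proof.* **Step 1: a small homogeneous component.** For $0<\eta\le\kappa$, generate $A$ as follows. Draw a graph $T$ with edge probability $\eta$, a graph $A'$ with edge probabilities $(p_e-\eta/2)/(1-\eta)$, and uniform signs $\varepsilon_e$, all independently. Set $A_e=(1+\varepsilon_e)/2$ on $T$ and $A_e=A_e'$ elsewhere. Then
$$X=X_0+\Xi,\qquad \Xi=\frac1{2\sqrt d}\sum_{e\in T}\varepsilon_eE_e,$$
where $X_0$ does not depend on the signs. Put $\sigma^2=\eta/4$. Since $\|T-\eta J\|=O_P(\sqrt d)$, we have, uniformly over bounded $C,C'$,
$$\frac1{4d}\sum_{e\in T}\tau(CE_eC'E_e)=\frac1{4d^2}\sum_{j,k}T_{jk}(C_{jj}C'_{kk}+C_{kj}C'_{kj})=\sigma^2\tau(C)\tau(C')+o_P(1).$$

For nonreal $z_1,z_2$, put
$$R_i=(X-z_i)^{-1},\qquad m_i=\int\frac{d\mu(x)}{x-z_i},\qquad M_i=(X_0-z_i-\sigma^2m_i)^{-1}.$$
By (H), $\tau(R_i)\to m_i$ in probability. Let $C,B_0$ be bounded and independent of the signs. Apply $\mathbb E\varepsilon\Phi(\varepsilon)=\mathbb E\Phi'(\varepsilon)+O(\sup|\Phi'''|)$ to each sign. The remainders total $O(1/d)$, and we obtain
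$$\begin{aligned}\mathbb E\tau\{C(\Xi+\sigma^2m_i)R_i\}&=o(1),\\ \mathbb E\tau\{C(\Xi+\sigma^2m_1)R_1B_0R_2\}&=-\sigma^2\mathbb E\{\tau(R_1B_0R_2)\tau(CR_2)\}+o(1).\end{aligned}$$
Since $R_i=M_i-M_i(\Xi+\sigma^2m_i)R_i$, it follows that $\mathbb E\tau(CR_i)=\mathbb E\tau(CM_i)+o(1)$ and
$$\mathbb E\tau(B_0R_1B_0R_2)=\mathbb E\tau(B_0M_1B_0M_2)+\sigma^2\mathbb E\{\tau(R_1B_0R_2)\tau(B_0M_1R_2)\}+o(1). \tag{6}$$
Taking imaginary parts in $m_i=\lim\mathbb E\tau(M_i)$ gives $\sigma^2\|M_i\|_{\mathcal H}^2\le1$. Thus $|m_i|\le1/\sigma$ for all $z_i$, so $\mu$ has no atoms.

**Step 2: reduction.** By clipping, we may assume that $B$ is bounded. Its projection on $\mathcal F$ is then bounded too, since $|(B,u(X))|\le C\int|u|\,d\mu$. After subtracting this projection, we may assume $B\perp\mathcal F$ and $\|B\|\le K$. We must show that $B=0$.

With $(\lambda_a,v_a)$ the eigenpairs of $X$, define
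$$\nu_B=\lim d^{-1}\mathbb E\sum_{a,b}(v_a^\top Bv_b)^2\delta_{(\lambda_a,\lambda_b)} .$$
This measure has mass $\|B\|_{\mathcal H}^2$, and its marginals are at most $K^2\mu$. By the commutation hypothesis, it is supported on $\{f(x)=\pm f(y)\}$. The lines where $f'(x)f'(y)=0$ carry no mass. Off these lines, the support is covered by countably many curves $\mathcal G=\{(x,\gamma(x)):x\in[a,a']\}$ with $\gamma$ bi-Lipschitz. It suffices to show that $\nu_B(\mathcal G)=0$ for each one.

**Step 3: the curves carry no mass.** Choose a continuous symmetric $B^*$ with $\|B^*\|\le K$ and $\|B-B^*\|_{\mathcal H}\le\delta$. For small $\eta$, the matrix $B_0=B^*(A')$ satisfies $\|B-B_0\|_{\mathcal H}\le2\delta$. Its projection on $\mathcal F$ is therefore a function $b$ with $\int|b|\,d\mu\le2\delta$. By (H), $\tau(R_1B_0R_2)$ converges in probability to $\int b(t)(t-z_1)^{-1}(t-z_2)^{-1}d\mu(t)$. So (6) and the bound on $M_i$ give
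$$\Big|\int\frac{d\nu_{B_0}(x,y)}{(x-z_1)(y-z_2)}\Big|\le\frac{K^2}{\sigma^2}+K\int\frac{|b(t)|\,d\mu(t)}{|t-z_1||t-z_2|}. \tag{7}$$

Let $q_\beta$ be the convolution of $\nu_{B_0}$ with the product of two Cauchy densities of width $\beta$. Then $q_\beta(x,y)$ is a combination of the four integrals in (7) with $z_1=x\pm i\beta$ and $z_2=y\pm i\beta$. Also, $q_\beta(x,\gamma(x))$ is at least $c\beta^{-2}$ times the mass of the part of $\mathcal G$ above $[x-\beta,x+\beta]$. Hence, for small $\beta$,
$$\nu_{B_0}(\mathcal G)\le C\beta\int_a^{a'}q_\beta(x,\gamma(x))\,dx\le C\beta K^2/\sigma^2+CK\delta .$$
The last step uses Cauchy–Schwarz and $\beta\int|t-x-i\beta|^{-2}dx=\pi$. The constant $C$ depends only on $\mathcal G$.

Let $\beta\to0$. The measures $\nu_B$ and $\nu_{B_0}$ differ by at most $4K\delta$ in total variation, so $\nu_B(\mathcal G)\le CK\delta$. Finally let $\delta\to0$. ∎

For a function $F$ of $A$, let $F'$ be its $L^2$ projection on the affine functions of $A$, and let $F''=F-F'$.

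**Lemma 4.** *Let $Z$ be a function of $A$ with values in $\mathcal Z$. Suppose $Z=H+L$ with $H\in\mathcal F$ and $L$ deterministic. Then $Z''=0$ in $\mathcal H$.*

*Proof.* First take a real $u\in C_c^\infty$, and put $F=\sqrt d\,u(X)_{jk}$ and $v=\mathbb E(F'')^2$. Error terms below are averaged over $(j,k)$. We claim that, for each fixed $b$,
$$|\mathbb Ee^{ibF}|\le e^{-b^2v/2}+o(1). \tag{8}$$

Put $\Delta_eF=F|_{A_e=1}-F|_{A_e=0}$. Let $\Omega$ be the matrix with zero diagonal and entries $\Omega_e=p_e(1-p_e)$. Let $A^\eta$ be obtained by resampling each pair with probability $\eta$. The Fourier–Walsh expansion gives
$$\operatorname{Cov}(\Phi_1,\Phi_2)=\int_0^1\mathbb E\sum_e\Omega_e\,\Delta_e\Phi_1(A^\eta)\,\Delta_e\Phi_2(A)\,d\eta. \tag{9}$$
Note that $\Delta_eF''=\Delta_eF-\mathbb E\Delta_eF$. By Lemma 1, $\sum_e(\Delta_eF)^2\le C$.

Let $\nabla_e$ be the $(j,k)$ entry of the derivative of $u$ at $X$ in the direction $E_e$. Taylor's formula gives $\sum_{j,k}(\Delta_eF-\nabla_e)^2\le C/d$ for each $e$. So $\sum_e(\Delta_eF-\nabla_e)^2$ has average $O(1/d)$. By Duhamel's formula, $\nabla_e$ is an integral of terms $(UE_eV)_{jk}$, where $U$ and $V$ have the form $e^{iaX}$. Lemma 1 and a union bound then yield
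$$\mathbb E\max_e|\Delta_eF''|=o(1). \tag{10}$$

Next, $\sum_e\Omega_e\nabla_e(A)\nabla_e(A^\eta)$ is an integral of terms $x^\top\Omega y$. Here each of $x,y$ is the entrywise product of a row of some $e^{iaX(A)}$ and a row of some $e^{ia'X(A^\eta)}$. Thus $\|x\|_1,\|y\|_1\le1$, and
$$|x^\top\Omega y-(\mathbb Ex)^\top\Omega\,\mathbb Ey|\le\|\Omega(x-\mathbb Ex)\|_\infty+\|\Omega(y-\mathbb Ey)\|_\infty .$$
Each coordinate of $\Omega x$ or $\Omega y$ has the form in Lemma 1, with $B$ diagonal and $h\le1$. After integration, the right side therefore has mean $O(\sqrt{\log d/d})$.

Consequently, $\sum_e\Omega_e\Delta_eF(A)\Delta_eF(A^\eta)$ is within $o(1)$ of its mean in $L^1$, uniformly in $\eta$. Conditioning in the case $\eta=1$ gives the same conclusion when either factor is replaced by its mean.

Now let $\Psi=bF'+tF''$ and $\varphi(t)=\mathbb Ee^{i\Psi}$. We have $\Delta_ee^{i\Psi}=ie^{i\Psi}\Delta_e\Psi+O((\Delta_e\Psi)^2)$. By (9), (10) and the concentration just proved,
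$$\frac{d\varphi}{dt}=i\,\mathbb E(F''e^{i\Psi})=-\operatorname{Cov}(F'',\Psi)\varphi(t)+o(1)=-tv\varphi(t)+o(1).$$
Integrating from $0$ to $b$ proves (8).

Both $|\mathbb Ee^{ibF}|$ and $e^{-b^2v/2}$ are Lipschitz functions of $F-\mathbb EF\in L^2$. So (8) also holds for $F=\sqrt dZ_{jk}$, which takes values in $[0,1]$.

If $Z''\ne0$, a positive fraction of these entries have $v\ge v_0>0$. Select a sequence of them along which (8) holds for all rational $b$, and take a weak limit. This is a law on $[0,1]$ whose characteristic function is bounded by $e^{-b^2v_0/2}$. Such a law has a real-analytic density on $\mathbb R$, which is impossible. ∎

**Lemma 5.** *If in addition $L\in\mathcal R^\perp$, then $Z=cX+B$, where $c\in\mathbb R$ and $B\in\mathcal R^\perp$ is deterministic.*

*Proof.* By Lemma 4, we may write $H=\mathbb EH+\mathcal T(W)$ with $\mathcal T(W)=\sum_eW_eK_e$. The $K_e$ are deterministic symmetric matrices with zero diagonal, and $\sum_e\|K_e\|_F^2=O(d^2)$. Since $|[H,X]|_*\le2|H-u(X)|_F$ for every $u$, we have $[H,X]\in\mathcal R^\perp$.

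Let $\bar X$ be an independent copy of $X$. Split the pairs uniformly at random into two classes, and write $X-\bar X=V_1+V_2$ accordingly. The matrices $\bar X$, $\bar X+V_1$, $\bar X+V_2$ and $X$ have the same law. The alternating sum of $[H,X]$ over these four points is
$$[\mathcal T(V_1),V_2]+[\mathcal T(V_2),V_1],$$
so this matrix lies in $\mathcal R^\perp$. It also lies in $\mathcal R$. Indeed, $\mathcal T(V_i)$ is a difference of two copies of $H$, and $V_i$ is bounded outside an exponentially small event. It therefore vanishes, and orthogonality of its terms gives
$$\sum_{e\ne e'}\big\|[K_e,E_{e'}]+[K_{e'},E_e]\big\|_F^2=o(d^3). \tag{11}$$

Take $i\notin e$, $l\ne i$, $m\notin e\cup\{i,l\}$ and $e'=\{l,m\}$. The $(i,m)$ entry of the matrix in (11) is $(K_e)_{il}$, and there are at least $d-4$ choices of $m$. Hence $\sum_e\|K_e-a_eE_e\|_F^2=o(d^2)$ for some scalars $a_e$.

We may thus assume $K_e=a_eE_e$. Then (11) says that the sum of $(a_e-a_{e'})^2$ over intersecting pairs is $o(d^3)$. The Laplacian of the line graph of the complete graph has spectral gap $d$. So $\sum_e(a_e-c)^2=o(d^2)$ for some $c$, and $B=Z-cX$ is deterministic.

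Now $[B-L,X]=[H,X]\in\mathcal R^\perp$. Subtracting the mean gives $[B-L,W]\in\mathcal R^\perp$. Hence the projection $B_r$ of $B$ on $\mathcal R$, which is deterministic, satisfies $[B_r,W]=0$. For $e=\{l,m\}$, the matrix $[B_r,E_e]$ has the entries $(B_r)_{il}$ for $i\notin e$, and the entry $(B_r)_{ll}-(B_r)_{mm}$. Therefore
$$\mathbb E\|[B_r,W]\|_F^2\ge c'\|B_r-\tau(B_r)I\|_F^2 .$$
So $B_r$ is a multiple of $I$. Since $(B,I)=0$, it is zero. ∎

#### Completion of the proof

The resolvent identity gives
$$(S-i)^{-1}-(\Sigma-i)^{-1}=(S-i)^{-1}\Sigma^{1/2}(I-S_0)\Sigma^{1/2}(\Sigma-i)^{-1}.$$
On the event $\Sigma\preceq2S$, this has spectral norm $O_P(\delta_d)$. The matrix $(\Sigma-i)^{-1}-(f(X)-i)^{-1}$ has spectral norm at most $2$. It is also within $\|R_2\|_F$, in Frobenius norm, of a matrix of rank at most $\delta_d^2d$, where $R_2$ is as in Assumption 2. Hence
$$|(S-i)^{-1}-(f(X)-i)^{-1}|_F=O_P(\delta_d),\qquad|G-g(X)|_F=O_P(\delta_d). \tag{12}$$
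It follows that $X$ and $A^c/\sqrt d$ are feasible in (2) with probability tending to one.

Let $\theta=\lim\theta_d$, and suppose first that $\theta>0$. By feasibility and optimality,
$$[\hat Z,g(X)]\in\mathcal R^\perp,\qquad(\hat Z,g(X))\le(X,g(X))=-\theta. \tag{13}$$

We compare $\hat Z$ with regularized minimizers, which are continuous in $A$. Let $Z_*$ be the center of $\mathcal Z$, put $\lambda=\kappa\theta$, and let $Z_t$ minimize
$$Q_t(Z)=\tau(Zg(X))+t\,|[Z,g(X)]|_*+\lambda|Z-Z_*|_F^2$$
over $\mathcal Z$. Strong convexity gives
$$Q_t(Z)\ge Q_t(Z_t)+\lambda|Z-Z_t|_F^2\qquad(Z\in\mathcal Z). \tag{14}$$
Since $g$ is Lipschitz, replacing $X$ by $\bar X$ changes $Q_t$ by at most $C(1+t)|X-\bar X|_F$. By (14), $Z_t$ is a continuous sequence.

The values $v_t=\lim\mathbb EQ_t(Z_t)$ increase with $t$. They are bounded by $v=\lim\mathbb EQ_t(X)=-\theta+\lambda/4$. For $t'>t$, (14) gives $\lambda\|Z_{t'}-Z_t\|_{\mathcal H}^2\le v_{t'}-v_t$. So $Z_t$ converges to some $Z\in\mathcal C$ as $t\to\infty$. By conditioning on $A$ and projecting on $\mathcal Z$, we may represent $Z$ by a function of $A$ with values in $\mathcal Z$. Since the $v_t$ are bounded, $[Z,g(X)]\in\mathcal R^\perp$. Moreover,
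$$(Z,g(X))+\lambda\|Z-Z_*\|_{\mathcal H}^2\le\sup_tv_t\le v. \tag{15}$$

Write $Z=H+L$ with $H\in\mathcal R$ and $L\in\mathcal R^\perp$. By Lemma 2, $L$ is deterministic, so $H\in\mathcal C$. The commutator $[H,g(X)]$ lies in both $\mathcal R$ and $\mathcal R^\perp$, so it vanishes. Lemmas 3–5 now give $Z=cX+B$ with $B\in\mathcal R^\perp$. In particular, $(Z,g(X))=-c\theta$.

Put $\ell=\lim d^{-3/2}\mathbb E\|X-Z\|_1$. Each entry $X_e-Z_e$ is zero or has the sign of $W_e$, and $|W_e|\ge\kappa/\sqrt d$. Thus
$$\kappa\ell\le(X-Z,W)=(1-c)\|W\|_{\mathcal H}^2 .$$
Since $0<\|W\|_{\mathcal H}^2\le1/4$, we get $1-c\ge4\kappa\ell$. Expanding around $X$ also gives $\|Z-Z_*\|_{\mathcal H}^2\ge1/4-\ell$. Substituting in (15) yields $(4\kappa\theta-\lambda)\ell\le0$. Hence $\ell=0$, $Z=X$, and $v_t\to v$.

Every point of $\mathcal Z$ satisfies $|Z-Z_*|_F^2\le1/4$. So (13) and (14) give $\lambda\|\hat Z-Z_t\|_{\mathcal H}^2\le v-v_t\to0$. Therefore $\hat Z=X$ in $\mathcal H$, and rounding misclassifies $o_P(d^2)$ pairs.

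If $\theta<0$, apply the same argument to $(J-I)/\sqrt d-\hat Z$ with $-g$ in place of $g$. This is possible because $(J-I)/\sqrt d\in\mathcal R^\perp$.

Finally, divide the objective of (3) by $d$. By (12) and (H), the coefficients of this quadratic function of $a$ converge in probability to those of
$$\int g(x)\Big\{f(x)-\sum_ja_j(\pm x)^j\Big\}^2(1+x^2)^{-2s}\,d\mu(x),$$
where the sign is that of $\theta$. The limit is strictly convex because $\mu$ has no atoms, so $\hat\alpha-\alpha^\circ\to0$. ∎

### A.3 Proof of Proposition 1

Along any ultrafilter, $\theta_d\to-\int xg\,d\mu$, where $\mu$ has no atoms.

(i) This integral is continuous in $\alpha$ and real-analytic on each half-space $\{\pm\alpha_s>0\}$. For $f(x)=(x-a)/b$, it is a multiple of the Poisson integral of the nonzero measure $x\,d\mu$. So it vanishes identically on neither half-space, and its zero set is null.

(ii) Since $|\mathbb EX|_*\to0$, the measure $\mu$ is also the limiting spectral distribution of $W$. The odd moments of the latter vanish, so $\mu$ is symmetric. Moreover, $g(x)<g(-x)$ for $x>0$. ∎

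### A.4 Proof of Theorem 2

From now on Assumption 4 holds, $\mu$ is the semicircle law, $\mu(u)=\int u\,d\mu$, and $\omega=d^{-1/2}$. We have $\|W\|=2\varsigma+O_P(d^{-1/6}\log d)$ (Füredi and Komlós, 1981). Concentration of the norm gives $\mathbb P(\|W\|>2)\le e^{-cd}$. Also $\|S-\Sigma\|=O_P(\zeta^2)$. Hence $W\in\mathcal K$ with probability tending to one. Smooth functions of $W$ are understood to be cut off outside a neighborhood of the spectrum.

#### Technical lemmas

**Lemma 6.** *(a) For bounded continuous $u$, $\|\mathbb Eu(W)-\mu(u)I\|\to0$.*

*(b) If $u,w\in C_c^\infty$ agree with polynomials on $[-2,2]$, then, uniformly in $H$ and $B$,*
$$|\mathbb E\langle H,u(W)Bw(W)\rangle-\mu(u)\mu(w)\langle H,B\rangle|\le o(1)\|H\|_F\|B\|_F+C|\operatorname{tr}H\operatorname{tr}B|/d .$$

*Proof.* It suffices to treat monomials, which we expand in walks. Every edge must be used at least twice. A connected union of walks of total length $a$ then has at most $a/2+1$ vertices. If $q$ vertices are prescribed, such unions contribute $O(d^{1-q})$. A single walk with distinct endpoints uses some edge an odd number of times, and these walks contribute $O(d^{-3/2})$. Closed walks from a given vertex contribute $\mu(x^a)+o(1)$. This proves (a).

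For (b), $\mathbb E(W^a)_{ik}(W^b)_{lj}$ depends only on the equality pattern of $(i,j,k,l)$. Suppose the pattern has $q$ blocks, of which $q'$ meet both $\{i,j\}$ and $\{k,l\}$. By the Schur test, its indicator, with rows $(i,j)$ and columns $(k,l)$, has norm at most $d^{(q-q')/2}$.

The two patterns with $i=k$ and $l=j$ have value $\mu(x^a)\mu(x^b)+o(1)$ and give the main term. The pattern $i=j\ne k=l$ has value $O(1/d)$ and gives the trace term.

All other patterns have $q+q'\ge3$. For them, intersecting walks contribute norm $O(d^{1-(q+q')/2})=o(1)$. Disjoint walks contribute $O(d^{-3/2}\cdot d)$ if one is closed, and $O(d^{-3}\cdot d^2)$ if neither is. ∎

By exchangeability, the off-diagonal entries of $\mathbb Eu(W)$ are $O(1/d)$. So Lemmas 1 and 6 give, for smooth $u$,
$$\max_j|u(W)_{jj}-\mu(u)|=o_P(1),\quad\max_{j\ne k}|u(W)_{jk}|=O_P\big(\sqrt{\log d/d}\big),\quad\sum_{j\ne k}u(W)_{jk}^4=O_P(1). \tag{16}$$
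If $k(x,y)$ is a finite sum of products of smooth functions, it follows that, uniformly over $e\ne e'$,
$$\langle E_e,k_W(E_e)\rangle=2\iint k\,d\mu\,d\mu+o_P(1),\qquad\langle E_e,k_W(E_{e'})\rangle=O_P\big(\sqrt{\log d/d}\big). \tag{17}$$

**Lemma 7.** *Let $\|B\|_F\le r$ and $0<\lambda<1$. There is a projector $P$ onto the span of at most $r^2/\lambda^4$ columns of $B$ such that $P^\perp B=B_1+B_2$, with $\|B_1\|\le\lambda$ and $\|B_2\|_F\le\lambda r$. Here $P^\perp=I-P$.*

*Proof.* Let $C=P^\perp B$ be the current residual, with columns $C_j$. Adding column $j$ reduces $\|C\|_F^2$ by $\|C^\top C_j\|^2/\|C_j\|^2$. A weighted average of these reductions is $\|C^\top C\|_F^2/\|C\|_F^2$. Add columns greedily while this exceeds $\lambda^4$, which happens at most $r^2/\lambda^4$ times. At the end, the squares of the singular values above $\lambda$ sum to at most $\lambda^2r^2$. ∎

At most $\binom{2N+\ell}{\ell}\le\exp\{\ell\log(e+2eN/\ell)\}$ points of $\mathbb Z^N$ have $\ell_1$ norm at most $\ell$.

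**Lemma 8.** *Let $u\in C_c^\infty$. With probability tending to one, the following holds for all $k,\ell\ge1$. If $P$ projects onto the span of $k$ integer vectors of total $\ell_1$ norm at most $\ell$, then*
$$\|P\{u(W)-\mathbb Eu(W)\}P\|_F^2\le C\{k^2+\ell\log(e+2edk/\ell)\}/d .$$

*Proof.* The Frobenius unit sphere of $\{H:H=PHP\}$ has a $1/2$-net of size $5^{k^2}$. Apply Lemma 1 and take a union bound over the net and the spanning vectors. For large $C$, the failure probability for given $(k,\ell)$ is at most $4\exp\{-k^2-(\ell+\log d)/2\}$. These probabilities sum to $o(1)$. ∎

Let $m_0=\max\{1,\binom d2e^{-(1-\epsilon)\Gamma}\}$, and let $m_1=o(d^2)$ be deterministic. For an integer $m\in[m_0,m_1]$, put
$$r^2=2m/d,\qquad\Lambda=\log(d/r^2),\qquad\rho=\Lambda^{-1/4}.$$
Uniformly in $m$, we have $\Lambda\to\infty$ and $\Lambda\le\min(2\log d,\Gamma+1)$. In particular, $\zeta\le C\rho$.

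Let $\mathcal B_m$ be the set of symmetric matrices with zero diagonal, entries in $[-\omega,\omega]$, and $\ell_1$ norm at most $2m\omega$. Its elements have Frobenius norm at most $r$.

**Lemma 9.** *Let $k$ be a continuous kernel with $\iint k\,d\mu\,d\mu=0$. Uniformly over $m$, over $H\in\mathcal B_m$, and over $M\in\mathcal B_m$ with $W+M\in\mathcal K$,*
$$\|M^2\|_F=o_P(r),\qquad\langle H,k_W(M)\rangle=o_P(r^2).$$

*Proof.* We work on the event $W\in\mathcal K$, where $\|M\|\le4$. Let $\bar M$ be obtained by rounding the entries of $M$ toward zero to multiples of $\rho\omega$. Then $\|M-\bar M\|_F\le\sqrt\rho\,r$, and the integer matrix $\bar M/(\rho\omega)$ has $\ell_1$ norm at most $dr^2/\rho$. Define $\bar H$ likewise.

**Step 1.** We show that, for each $\delta>0$, with probability tending to one every such $M$ splits as
$$M=M_1+M_2,\qquad\|M_1\|\le C_\delta\rho,\qquad\|M_2\|_F\le3\delta r. \tag{18}$$

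Call a column of $\bar M/(\rho\omega)$ heavy if its $\ell_1$ norm exceeds $d\Lambda^{-5}$. There are at most $r^2\Lambda^6$ heavy columns. Apply Lemma 7 with $\lambda=1/\Lambda$ to the other columns of $\bar M$. Let $P$ project onto the span of the selected columns and the coordinate vectors of the heavy indices. Then
$$P^\perp MP^\perp=B_1+B_2,\qquad\|B_1\|\le1/\Lambda,\qquad\|B_2\|_F=o(r).$$
The range of $P$ is spanned by at most $2r^2\Lambda^6$ integer vectors of total $\ell_1$ norm at most $2dr^2/\Lambda$. So the bound in Lemma 8 is $Cr^2(\Lambda^{12}e^{-\Lambda}+\Lambda^{-1}\log\Lambda)=o(r^2)$.

By the Riemann–Lebesgue lemma, we can fix $L$ and $a$ with $1/L+\max_{1\le l\le L}|\mu(e^{ilaf})|\le\delta^2$. Put $U=e^{ia\Sigma}$ and $\Pi B=L^{-1}\sum_{l=1}^LU^lBU^{-l}$. If $B=PB$, $\|B\|\le4$ and $\|B\|_F\le r$, then Lemmas 6(a) and 8 give
$$\|\Pi B\|_F^2\le r^2/L+r\max_{0<|l|<L}\|PU^lPB\|_F\le(\delta^2+o(1))r^2 .$$
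This applies to $PM$ and, after transposition, to $P^\perp MP$. Also,
$$\|M-\Pi M\|\le L|a|\,\|[W+M,\Sigma]\|\le C_\delta\zeta .$$
So (18) holds with $M_1=\operatorname{Re}(M-\Pi M+\Pi B_1)$. It implies $\|M^2\|_F\le(12\delta+o(1))r$, which proves the first claim.

**Step 2.** We have $\|k_W(M)\|_F\le r\sup|k|$. By polynomial approximation and transposition, it therefore suffices to treat $k(x,y)=u(x)w(y)$, with $u,w$ as in Lemma 6(b) and $\mu(u)=0$. Abbreviate $u=u(W)$ and $w=w(W)$.

Apply Lemma 7 with $\lambda=1/\Lambda$ to the concatenation of $\bar H$ and $\bar M$. This gives a new projector $P$, determined by $(\bar H,\bar M)$, of rank at most $2r^2\Lambda^4$. Write
$$\langle\bar H,u\bar Mw\rangle=\langle P^\perp\bar H,u\bar Mw\rangle+\langle P\bar H,uP^\perp\bar Mw\rangle+\langle\bar H,PuP\bar Mw\rangle .$$

For fixed $(\bar H,\bar M)$, the first two terms have mean $o(r^2)$ by Lemma 6(b). Indeed, $\operatorname{tr}\bar M=0$, $|\operatorname{tr}P\bar H|\le r\sqrt{\operatorname{rank}P}=o(r\sqrt d)$, and $|\operatorname{tr}P^\perp\bar M|\le r\sqrt d$. Up to an error $O(r^2/\Lambda)$, both terms have the form in Lemma 1 with $h\le r/\Lambda$. There are at most $\exp(Cdr^2\Lambda/\rho)$ pairs $(\bar H,\bar M)$. A union bound over these pairs and over $m$ shows that the fluctuations are at most
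$$C(r/\Lambda)\sqrt{r^2\Lambda/\rho}=Cr^2\Lambda^{-3/8}.$$

In the third term, replace $\bar M$ by $M_1$, at a cost of $C(\delta+\sqrt\rho)r^2$. Lemma 8 gives $\|P(u-\mathbb Eu)P\|_F\le Cr\sqrt{\log\Lambda/\rho}$. So what remains is at most
$$Cr^2\|\mathbb Eu\|+C_\delta r^2\sqrt{\rho\log\Lambda}=o(r^2).$$
Since $\delta$ is arbitrary, the second claim follows. ∎

#### Completion of the proof

*Initialization.* With probability tending to one, $f(W)-f(X)$ is a matrix of rank at most $s$ plus one of bounded Frobenius norm. So Theorem 1 applies, and the initial graph has $a_0=o_P(d^2)$ wrong pairs. If $p=1/2$, it may instead be close to $A^c$. In that case we argue with $-W$ and $f(-x)$, which satisfy Assumption 4 and give the same $\Sigma$ and $\mathcal I$. Choose $m_1=o(d^2)$ with $\mathbb P(2a_0+4m_0\le m_1)\to1$.

*Noise.* Put $N=\psi^f_W(S-\Sigma)$. Then $N_e=\langle B_e,S_0-I\rangle$, where $B_e=\frac12\Sigma^{1/2}\psi^f_W(E_e)\Sigma^{1/2}$. By (17), $\|B_e\|_F^2=(1+o_P(1))/(2\mathcal I(f))$ uniformly in $e$. Bernstein's inequality for Gaussian quadratic forms (Boucheron et al., 2013, Example 2.12) states that
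$$\mathbb P\big(|N_e|>2\|B_e\|_F\sqrt{x/n}+2\|B_e\|x/n\ \big|\ A\big)\le2e^{-x}.$$
Take $x=(1-\epsilon/2)\Gamma$. The threshold is then $(\frac12\sqrt{1-\epsilon/2}+o_P(1))\omega$. By Markov's inequality, there is $c_0>0$ such that, with probability tending to one, at most $m_0/8$ pairs have $|N_e|\ge(1/2-c_0)\omega$.

*Regression.* Suppose the current graph has $a$ wrong pairs, and put $m=2a+\lceil m_0\rceil$. Since $W\in\mathcal K$, the projection step gives $M=V-W\in\mathcal B_m$. All estimates below are uniform over such $M$ with $m\le m_1$. For $j\le s$,
$$\langle V^j,S-f(V)\rangle=\langle W^j,S-\Sigma\rangle-\langle W^jf'(W),M\rangle+O\big(r\sqrt d\,\|S-\Sigma\|+r^2\big).$$
The first term is $O_P(\sqrt{d/n})$. By Hölder's inequality and (16), the second is $O_P(d^{1/4}r^{3/2})$. Since $1\le r\sqrt d$ and $r=o(\sqrt d)$, the whole expression is $o_P(r\sqrt d)$.

The matrix $(d^{-1}\operatorname{tr}V^{i+j})_{i,j\le s}$ converges to an invertible limit. By the normal equations, the coefficients of $h-f$ are $o_P(r/\sqrt d)$. So the algorithm does not stop, and replacing $h$ by $f$ changes $V^+$ by $o_P(r)$ in Frobenius norm.

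*Scoring.* The kernel $\psi^f$ is a finite sum of products of functions $x^j/f(x)$. These functions are Lipschitz on $\mathcal K$ in the Schatten norms of orders $2$ and $4$. By Hölder's inequality, terms containing two increments have Frobenius norm at most $C\|M^2\|_F$. With $k=1-\psi^f(x,y)f[x,y]$, we obtain
$$\|V^+-W-N-k_W(M)\|_F\le C\|M^2\|_F+Cr\|S-\Sigma\|+o_P(r).$$
By (4), $k$ has mean zero. Lemma 9 thus shows that $R=V^+-W-N$ satisfies $\sup_{H\in\mathcal B_m}|\langle H,R\rangle|=o_P(r^2)$.

*Rounding.* Suppose more than $m/16$ pairs have $|R_e|\ge c_0\omega$. Take $H=\omega\operatorname{sign}(R)$ on between $m/16$ and $m$ of them, and zero elsewhere. Then $\langle H,R\rangle\ge c_0r^2/16$, a contradiction. So, on one event of probability tending to one, every round produces at most
$$m_0/8+m/16\le a/8+m_0/4$$
wrong pairs.

The iterates therefore remain in the range $m\le m_1$. After $\lceil\log_2d\rceil$ rounds, the number of wrong pairs is at most $1/d+2m_0/7<m_0$. If $m_0=1$, it is zero. This proves the theorem. ∎

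### A.5 Proof of Theorem 3

Put $N=\binom d2$ and $m=Ne^{-(1+\epsilon)\Gamma}$. It suffices to show that $\mathbb P(D\le m)\to0$ for $D=D(B,A)$, since the same bound then applies to the estimator $B^c$.

Let $W^e$ be $W$ with $A_e$ replaced by $1/2$. Let $\mathbb Q_e$ be the joint law in which $A$ has its original distribution and the data have covariance $f(W^e)$. Under $\mathbb Q_e$, the variable $A_e$ is independent of the other edges and the data. Write $L_e=d\mathbb Q_e/d\mathbb P$ and $C_e=\Sigma^{-1/2}f(W^e)\Sigma^{-1/2}-I$.

By Taylor's formula and (17), there is an event $\mathcal E$, determined by $A$ and of probability tending to one, on which
$$\|C_e\|_F^2=(1+o(1))\frac{\mathcal I(f)}{2d},\qquad\operatorname{tr}(C_eC_{e'})=O(d^{-3/2}\log d)\quad(e\ne e').$$
Given $A\in\mathcal E$, the variable $\log L_e$ has mean $(1+o(1))\Gamma$ and variance $O(\Gamma)$ under $\mathbb Q_e$. Put $K=e^{(1+\epsilon/2)\Gamma}=o(N)$ and $\bar L_e=L_e1\{\mathcal E,L_e\le K\}$. Then $\mathbb E\bar L_e\to1$ uniformly in $e$.

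Since $n=O(d\log d)$, on $\mathcal E$ we also have, for $e\ne e'$,
$$\mathbb E(L_eL_{e'}\mid A)=\det(I-C_eC_{e'})^{-n/2}=1+o(1).$$
Hence $N^{-1}\sum_e\bar L_e\to1$ in $L^2(\mathbb P)$, and
$$\mathbb P(D\le m)\le N^{-1}\sum_e\mathbb Q_e(D\le m)+o(1).$$

Let $D_{-e}$ count the errors outside $e$. By the independence of $A_e$,
$$\kappa\,\mathbb Q_e(D\le m)\le\mathbb Q_e(D_{-e}\le m,\ B_e\ne A_e)\le K\,\mathbb P(D\le m+1,\ B_e\ne A_e)+o(1).$$
The probabilities on the right sum over $e$ to at most $m+1$. Therefore
$$\mathbb P(D\le m)\le K(m+1)/(\kappa N)+o(1)\to0 .\qquad∎$$
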